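# A polynomial bound for parameterized improving hit-and-run with chord sampling on nonsmooth convex programs

Claude

*Autonomous unpublished manuscript*

Improving hit-and-run (IHR) moves along a uniformly random line and never accepts a worse point. To our knowledge, all published polynomial complexity bounds for methods of this kind require smoothness. We show that a suitable step-size distribution removes this requirement. We take the density \(1/|\lambda|^a\) of Wang, Ghate and Zabinsky, restrict it to the improving part of the line, and make \(a\) very negative. Suppose the objective is convex and Lipschitz on \(\mathbb R^n\), \(n\ge3\), with a bounded initial level set and condition number \(\kappa\), and that the starting point is randomly perturbed. With \(1-a\) a large multiple of \(n^4\kappa^{11}\), the expected number of iterations needed for relative accuracy \(\epsilon\) is \(O(n^7\kappa^{15}\log(1/\epsilon))\). A fixed schedule for \(a\) gives a polynomial bound in probability without knowledge of any problem constant. The algorithm uses only comparisons of function values. The proof treats the iterates as electric charges and needs no mixing estimate.

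**Keywords:** improving hit-and-run; step-size distribution; nonsmooth convex optimization; complexity; potential theory

## 1. Introduction

Descent along random lines is one of the simplest approaches to problems of the form

\[
(P)\qquad \min_{x\in S} f(x),
\]

where \(S\subset\mathbb R^n\) is a convex body and only values of \(f\) are available. The benchmark for such methods is pure adaptive search, which draws each iterate uniformly from the improving region. On convex programs its number of iterations is linear in \(n\) [16], but it gives no way of producing the draws. IHR [24] replaces each draw by one step of the hit-and-run generator [19]. It needs \(O(n^{5/2})\) evaluations on positive definite quadratic programs. This leaves a basic question: can one improving step per random line give polynomial complexity on general convex programs?

Existing results fall into three groups.

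(i) Descent methods with isotropic directions have polynomial bounds when the objective is smooth, up to an increasing transformation. Examples are random pursuit [20], probabilistic direct search [8], gradientless descent [7] and the (1+1) evolution strategy [26].

(ii) Without smoothness, the guarantees for descent methods are asymptotic [1,6]. Near a sharp edge of a level set, almost every line has only a very short improving segment, and the search can stall. Glasmachers [6] discusses this behaviour on ridges.

(iii) Polynomial bounds for nonsmooth convex programs are known for methods that also move uphill. These include random walks inside a level set [2], simulated annealing [9] and random finite differences [15]. The first two rest on mixing bounds such as those in [11,25].

Wang, Ghate and Zabinsky [22] proposed to treat the step-size distribution of IHR as a design variable, with density proportional to \(1/|\lambda|^a\). They selected \(a\) by its probability of improvement. On spherical programs this criterion rules out every \(a\le-1\) [22, Theorem 3.4], and they regarded negative values as a device for leaving local minima.

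This paper shows that negative values answer the question above. We sample from the same density on the improving segment of the line. A very negative \(a\) then places the new point close to the far end of that segment, so the step is long and the improvement is small. Theorem 3.1 bounds the number of iterations by a polynomial in \(n\), a condition number \(\kappa\), and \(\log(1/\epsilon)\). It holds for every convex Lipschitz objective with a bounded initial level set, from a randomly perturbed start, when \(n\ge3\). The condition number is at most of order \(1/\epsilon\) for each fixed objective. To our knowledge, this is the first polynomial bound on nonsmooth convex programs for a memoryless, strictly descending search with uniform directions.

The exponents in our bound are much larger than those of the methods in group (iii). The bound also concerns sampling on the improving segment, and does not cover the implementation in [22], which discards a line after one failed candidate.

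Overshooting the minimum along a line is the idea of over-relaxation [14,23]. In the limit \(a=-\infty\), our method becomes a random walk on a fixed level surface, related to the shake-and-bake algorithms [3]. This walk is classical in potential theory, where its stationary law is known to be the equilibrium charge distribution [12,18]. It is not reversible in general, so mixing bounds for the cosine-law billiard [5] do not apply. For finite \(a\) there is a further difficulty: the surface changes in every iteration, by an amount that depends on the path. We handle this by rescaling the level sets so that they grow, and tracking the logarithm of the Newtonian potential generated by the levels still to be visited. The analytic tools that we borrow are the logarithmic estimate for superharmonic functions [13] and Rellich's identity [17], whose use on domains with corners goes back to work such as [21].

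Section 2 states the algorithm. Section 3 gives the results and the main argument, and Section 4 concludes. Longer proofs are in the appendices.

## 2. Parameterized IHR on the improving chord

We write \(|\cdot|\) for the Euclidean norm, \(B_r\) for the ball of radius \(r\) about the origin, and \(\omega\) for the area of the unit sphere. Given parameters \(a_j<1\), the algorithm is as follows.

**Step 0.** Choose \(X_0\) and set \(j=0\).

**Step 1.** Draw \(D_j\) uniformly from the unit sphere.

**Step 2.** Draw \(\lambda_j\) with density proportional to \(1/|\lambda|^{a_j}\) on the *improving chord*
\[
\{\lambda\in\mathbb R: f(X_j+\lambda D_j)<f(X_j)\}.
\]
If this set is empty, take \(\lambda_j=0\).

**Step 3.** Set \(X_{j+1}=X_j+\lambda_jD_j\), increase \(j\) by one and return to Step 1.

We make three assumptions.

**(A1)** \(n\ge3\), and \(f\) is convex and \(L\)-Lipschitz on \(\mathbb R^n\), with minimum \(y_*=f(x_*)\). The region is \(S=\{f\le y^*\}\), and \(0<\epsilon\le(y^*-y_*)/2\).

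**(A2)** \(L|x-x_*|\le\kappa\max\{f(x)-y_*,\epsilon\}\) for all \(x\in S\).

**(A3)** \(X_0\) is uniform on a ball of radius at least \(\epsilon/L\) contained in \(S\).

Necessarily \(\kappa\ge1\). If \(S\) has diameter \(R\), then (A2) always holds with \(\kappa=LR/\epsilon\). If \(f\) grows at least linearly away from \(x_*\), then \(\kappa\) does not depend on \(\epsilon\). For example, \(\kappa=\sqrt n\) for the \(\ell_1\) and \(\ell_\infty\) norms. The algorithm is unchanged by strictly increasing transformations of \(f\), so the spherical programs of [22] correspond to \(\kappa=1\).

Put \(b_j=1-a_j\). At a non-optimal point \(x\) where \(f\) is differentiable, a step with parameter \(b\) has the form

\[
Y=x+s\,t\,\theta .
\]

Here \(\theta\) is uniform on the half-sphere of descent directions and \(t=t(x,\theta)\) is the length of the improving chord. The fraction \(s\) is independent of \(\theta\), with density \(bs^{b-1}\) on \((0,1)\). For a point \(w=x+\rho\theta\) of the improving region, write \(s(w)=\rho/t(x,\theta)\). Then \(Y\) has density

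\[
\frac{2b}{\omega}\,\rho^{-n}s(w)^b. \tag{1}
\]

Thus every iterate, up to the first optimal one, has a density and is almost surely a point of differentiability.

## 3. Complexity on convex programs

### 3.1 Main results

Define

\[
T=\min\{j:f(X_j)\le y_*+\epsilon\},\qquad m=\log\frac{2(y^*-y_*)}{\epsilon}.
\]

**Theorem 3.1** *There are absolute constants \(C_0,C_1\) such that the following hold under (A1)–(A3).*

*(i) If \(a_j=a\) for all \(j\), where \(1-a\ge C_0n^4\kappa^{11}\), then*
\[
E\,T\le C_1n^3\kappa^4(1-a)\,m .
\]

*(ii) If \(a_j=-6-\sqrt j\), then for every integer \(N\ge1\),*
\[
P(T>N)\le C_1\left(\frac{n^3\kappa^4m}{\sqrt N}+\frac{n^8\kappa^{22}}{N}\right).
\]

The proof is in Section 3.2. The schedule in (ii) involves none of \(L\), \(\kappa\), \(y_*\) and \(\epsilon\). Feasible regions that are not level sets can be handled by an exact penalty.

**Corollary 3.2** *Let \(n\ge3\), let \(f\) be convex and \(L\)-Lipschitz on \(\mathbb R^n\), and let \(Q\) be compact and convex with diameter \(R\). Let \(0<\epsilon\le LR\). Run the algorithm on \(g=f+2L\,\mathrm{dist}(\cdot,Q)\), starting uniformly in a ball of radius \(\epsilon/L\) centred in \(Q\). Then Theorem 3.1 applies with \(\kappa=15LR/\epsilon\) and \(m=\log(8LR/\epsilon)\). The projection of \(X_T\) onto \(Q\) minimizes \(f\) over \(Q\) to within \(\epsilon\).*

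**Proof** Let \(\Pi\) be the projection onto \(Q\). The function \(g\) is convex and \(3L\)-Lipschitz, and \(g(x)\ge f(\Pi x)+L\,\mathrm{dist}(x,Q)\). Hence its minimum \(y_*\) equals \(\min_Qf\), and the last claim follows. The set \(\{g\le y_*+4LR\}\) contains the starting ball and lies within distance \(5R\) of a minimizer. ∎

### 3.2 Proof of the iteration bound

The letter \(C\) denotes absolute constants, and \(\Lambda=\log(4\kappa)\). We prove that, for every deterministic sequence \(b_j\ge7\) and every \(N\ge1\),

\[
\mathcal N:=E\min\{T,N\}\le Cn^3\kappa^4m\max_{j<N}b_j+\sum_{j<N:\ b_j<b_*}\sqrt{b_*/b_j}, \tag{2}
\]

where \(b_*=C_0n^4\kappa^{11}\).

Appendix 1 shows that we may work in the following normalized setting. The function \(f\) is convex, 1-Lipschitz and \(C^\infty\) with bounded Hessian, and

\[
f(0)=0,\qquad f\ge-\epsilon,\qquad |x|\le\kappa\max\{f(x),\epsilon\}\quad\text{for all }x. \tag{3}
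\]

Moreover \(f(X_0)<1\), the density of \(X_0\) is at most \(1/\mathrm{vol}(B_\epsilon)\), the target is \(\{f\le\epsilon\}\), and \(m=\log(1/\epsilon)\ge1\). On the event \(\{j<T\}\), the iterate \(X_j\) has a bounded density.

*Growing level sets.* Define

\[
\Omega_\tau=e^{2\tau}\{f\le e^{-\tau}\}\quad(0\le\tau\le m),\qquad \Omega_\tau=e^\tau\Omega_0\quad(\tau<0).
\]

Convexity and (3) give, for \(\delta\ge0\),

\[
B_{e^\tau}\subset\Omega_\tau\subset B_{\kappa e^\tau},\qquad e^\delta\Omega_\tau\subset\Omega_{\tau+\delta}\subset e^{2\delta}\Omega_\tau. \tag{4}
\]

Each \(w\in\Omega_m\setminus\{0\}\) lies on exactly one surface \(\partial\Omega_{\tau(w)}\). Let \(\nu\) be its outer normal. By (4) we have \(w\cdot\nabla\tau(w)\le1\). Together with the co-area formula, this gives

\[
w\cdot\nu\ge e^{\tau(w)}\ge |w|/\kappa,\qquad (w\cdot\nu)\,dS\,d\tau\le dw. \tag{5}
\]

For \(j<T\), the rescaled iterate \(Z_j=X_j/f(X_j)^2\) lies on \(\partial\Omega_{\tau_j}\), where \(\tau_j=\log(1/f(X_j))\). The map \(x\mapsto x/f(x)^2\) is injective on \(\{0<f\le1\}\). Its Jacobian has modulus \(f^{-2n}(2x\cdot\nabla f/f-1)\ge1\), so it does not increase densities.

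*The potential.* Fix \(N\) and let

\[
G(dx)=\sum_{j<N}P(Z_j\in dx,\ j<T).
\]

This measure has mass \(\mathcal N\), compact support and bounded density. Let \(\Gamma(w)=|w|^{2-n}/((n-2)\omega)\) be the Newtonian kernel, and let \(\Gamma_0\) be its value at distance \(\kappa/\epsilon\). Put

\[
U_\tau(w)=\Gamma_0+\int_{\tau(x)>\tau}\Gamma(w-x)\,G(dx),\qquad F_\tau=\log(U_\tau/\Gamma_0).
\]

The function \(U_\tau\) is superharmonic and \(C^1\), with gradient bounded uniformly in \(\tau\). Also \(F_\tau\ge0\), and \(F_\tau\) is non-increasing in \(\tau\). In what follows, \(\nabla U_\tau\) and \(\nabla F_\tau\) are gradients at fixed \(\tau\).

The proof compares \(\mathcal N\) with the two quantities

\[
\mathcal D=\int_{\Omega_m}\frac{|\nabla U_{\tau(w)}(w)|^2}{U_{\tau(w)}(w)}\,dw,\qquad 
\mathcal B=\sum_{j<N}E\left[\frac{t_j^2}{f(X_j)^2};\ j<T\right],
\]

where \(t_j\) is the chord length in iteration \(j\). We first bound the cost of rescaling after a step.

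**Lemma 3.3** *Let \(\epsilon<f(x)\le1\), and let \(Y\) be one step from \(x\) with parameter \(b\ge7\). Put \(\Delta=\log(f(x)/f(Y))\) if \(f(Y)>\epsilon\), and \(\Delta=0\) otherwise. For every positive superharmonic \(V\in C^1(\mathbb R^n)\),*
\[
E\,\big|\log V(e^{2\Delta}Y)-\log V(Y)\big|\le Cn\kappa^2\Lambda^{3/2}b^{-1/2}.
\]

**Proof** See Appendix 2.

**Lemma 3.4**
\[
\mathcal D\le\log(1+\mathcal N)+n\log\frac{2\kappa}{\epsilon^2}+Cn\kappa^2\Lambda^{3/2}\sum_{j<N}P(T>j)\,b_j^{-1/2}.
\]

**Proof** For \(w\in\Omega_{\tau(x)}\) define

\[
H(x,w)=2\nabla\Gamma(w-x)\cdot\nabla F_{\tau(x)}(w)-\Gamma(w-x)\,|\nabla F_{\tau(x)}(w)|^2 .
\]

Fix \(w\). As functions of \(\tau\), both \(U=U_\tau(w)\) and \(J=\nabla U_\tau(w)\) are continuous and of bounded variation, and \(J=0\) at \(\tau=m\). We integrate

\[
d\big(|J|^2/U\big)=2(J/U)\cdot dJ-|J/U|^2\,dU
\]

from \(\tau=m\) down to \(\tau(w)\). This shows that the integrand of \(\mathcal D\) equals \(\int_{\tau(x)>\tau(w)}H(x,w)\,G(dx)\). By Fubini's theorem,

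\[
\mathcal D=\sum_{j<N}E\left[\int_{\Omega_{\tau_j}}H(Z_j,w)\,dw;\ j<T\right]. \tag{6}
\]

Now condition on \(Z_j=x\) with \(j<T\). Write \(F=F_{\tau_j}\), \(\Omega=\Omega_{\tau_j}\), \(b=b_j\) and \(\Gamma=\Gamma(w-x)\). The point \(Y'=X_{j+1}/f(X_j)^2\) is one step from \(x\) inside \(\Omega\). A step in the direction of \(w\) passes beyond \(w\) with probability \(1-s(w)^b\). Integrating \(\nabla F\) along rays and using \(\nabla\Gamma=-\theta\rho^{1-n}/\omega\), we get

\[
F(x)-E\,F(Y')=2\int_\Omega(1-s^b)\,\nabla\Gamma\cdot\nabla F\,dw .
\]

Furthermore,

\[
2s^b\,\nabla\Gamma\cdot\nabla F\le\Gamma|\nabla F|^2+s^{2b}\frac{|\nabla\Gamma|^2}{\Gamma},\qquad 
\int_\Omega s^{2b}\frac{|\nabla\Gamma|^2}{\Gamma}\,dw=\frac{n-2}{4b}.
\]

Therefore

\[
\int_\Omega H(x,w)\,dw\le F(x)-E\,F(Y')+\frac{n}{4b}. \tag{7}
\]

Let \(\Phi_j=F_{\tau_j}(Z_j)\) for \(j<T\), and \(\Phi_j=0\) otherwise. If \(j+1<T\), then \(Z_{j+1}=e^{2\Delta}Y'\) and \(\tau_{j+1}>\tau_j\). Since \(F_\tau\) is non-negative and non-increasing in \(\tau\), we have \(\Phi_{j+1}\le F(e^{2\Delta}Y')\) whether or not \(j+1<T\). Lemma 3.3, applied to \(V=U_{\tau_j}(\cdot/f(X_j)^2)\), lets us replace \(E\,F(Y')\) in (7) by \(E\,\Phi_{j+1}\) at the stated cost. The sum (6) then telescopes:

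\[
\mathcal D\le E\,\Phi_0+Cn\kappa^2\Lambda^{3/2}\sum_{j<N}P(T>j)\,b_j^{-1/2}.
\]

Finally, on \(\{T>0\}\) the point \(Z_0\) has density at most \(1/\mathrm{vol}(B_\epsilon)\). Its potential is thus at most the average of \(\Gamma\) over \(B_\epsilon\), which equals \((n/2)(\kappa/\epsilon^2)^{n-2}\Gamma_0\). Jensen's inequality gives

\[
E\,\Phi_0\le\log\big(1+\mathcal N(n/2)(\kappa/\epsilon^2)^{n-2}\big)\le\log(1+\mathcal N)+n\log(2\kappa/\epsilon^2).\qquad∎
\]

The next lemma says that a long run must produce either a large value of \(\mathcal D\) or many long chords.

**Lemma 3.5** \(\ \mathcal N\le1+Cn\kappa^3\Lambda\,\mathcal D+Cn^2\kappa\Lambda^3\,\mathcal B.\)

**Proof** See Appendix 3.

Long chords, in turn, lower the objective.

**Lemma 3.6** \(\ \mathcal B\le Cn\kappa^2m\max_{j<N}b_j.\)

**Proof** Consider one step from \(x\). Rescale so that \(f(x)=1\); then \(|x|\le\kappa\) and \(t\le2\kappa\). Let \(h(\theta)\) be the largest decrease of \(f\) along the ray in direction \(\theta\). Set \(h=t=0\) for directions that do not descend.

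The decrease along a chord is concave and vanishes at both ends. Hence \(1-f(Y)\ge s(1-s)h(\theta)\). Also \(E\,s(1-s)=b/((b+1)(b+2))\ge1/(2b)\).

Let \(\theta\) make the angle \(\gamma\in(0,\pi)\) with \(-x\). Rotate it towards \(-x\) to a direction \(\theta'\) at angle \(\gamma'=(1-1/n)\gamma\). If \(t=t(x,\theta)>0\), the ray in direction \(\theta'\) meets the segment from \(0\) to \(z=x+t\theta\) at a point \(\xi z\). Comparing the areas of the two resulting triangles gives

\[
\frac{\xi}{1-\xi}=\frac{|x|\sin\gamma'}{t\sin(\gamma/n)}\le\frac{(n-1)|x|}{t}.
\]

Since \(f(\xi z)\le\xi\), it follows that \(h(\theta')\ge1-\xi\ge t/((n+1)\kappa)\).

On the whole sphere, \(\gamma\) has density proportional to \(\sin^{n-2}\gamma\), and \(\sin\gamma'\ge(1-1/n)\sin\gamma\). The average of \(h(\theta)\) is therefore at least \((1-1/n)^{n-1}\ge1/e\) times the average of \(h(\theta')\). Consequently

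\[
E\,t^2\le2\kappa\,E\,t\le Cn\kappa^2\,b\,E[1-f(Y)].
\]

It remains to sum over the iterations. By (3), \(\sum_{j<T}\big(1-f(X_{j+1})/f(X_j)\big)\le m+2\). ∎

**Proof of Theorem 3.1** Substitute Lemmas 3.4 and 3.6 into Lemma 3.5. With \(A=Cn\kappa^3\Lambda\), absorb the logarithmic term by means of \(A\log(1+\mathcal N)\le\mathcal N/2+A\log(2A)\). Since \(\Lambda^5\le C\kappa\), we obtain, for a sufficiently large \(C_0\),

\[
2\mathcal N\le Cn^3\kappa^4m\max_{j<N}b_j+\sum_{j<N}P(T>j)\sqrt{b_*/b_j}.
\]

Subtracting \(\mathcal N=\sum_{j<N}P(T>j)\) proves (2).

In case (i) the sum in (2) is empty, and we let \(N\to\infty\). In case (ii) we have \(b_j=7+\sqrt j\). The maximum in (2) is then at most \(8\sqrt N\) and the sum is at most \(Cb_*^2\). The claim follows from \(P(T>N)\le\mathcal N/N\). ∎

### 3.3 Function evaluations

Step 2 does not require knowledge of the chord.

**Theorem 3.7** *In the setting of Theorem 3.1(i), let \(N=\lceil4C_1n^3\kappa^4(1-a)m\rceil\). In exact real arithmetic, Step 2 can be implemented exactly using only comparisons with \(f(X_j)\). With probability at least \(1/2\), this implementation reaches \(\{f\le y_*+\epsilon\}\) within \(O(N\log N)\) evaluations.*

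**Proof** Let \(r\) be the radius of the starting ball, and \(b=1-a\). Test \(\lambda=\pm r2^{-2^k}\), \(k=0,1,\dots\), until an improving point is found. On that side, test \(|\lambda|=r2^{2^k}\) until a non-improving point is found. Bisection on \(\log|\lambda|\) then gives \(\bar t\in[t,e^{1/b}t]\). Finally, draw \(|\lambda|\) with density proportional to \(|\lambda|^{b-1}\) on \((0,\bar t)\) until the candidate improves. The result has exactly the law in Step 2, and each draw succeeds with probability at least \(1/e\).

Use the rescaling of Appendix 1, without smoothing, so that \(\epsilon\le r\le\kappa\). Put \(\eta=\kappa e^{-N^2}\). By Lemma A.1(a), (b) and induction, the probability that \(t_j<\eta\) for some \(j<\min\{T,N\}\) is at most

\[
N\,\big(b(2+N^2)\big)^N\,n(\kappa/\epsilon)^n\,e^{-N^2}.
\]

Taking \(C_0\) and \(C_1\) large, we have \(b\le N\) and \(n\log(\kappa/\epsilon)\le N\), and this probability is at most \(1/8\). Outside that event, each \(\bar t\) is found with \(O(\log N)\) evaluations. By Markov's inequality, the first \(N\) iterations need more than \(8eN\) final draws with probability at most \(1/8\), and \(P(T>N)\le1/4\). ∎

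## 4. Conclusions

When IHR samples on the improving chord, the choice of step-size distribution is enough to give polynomial complexity on the convex Lipschitz programs covered by (A1)–(A3). The parameters that achieve this are very negative, and a rule that maximizes the probability of improvement would not select them on spherical programs. We have not optimized the exponents. It remains open whether the bound can be made linear in \(n\), as it is for pure adaptive search, and whether convexity of the level sets alone is sufficient.

## Appendix 1. Normalization and smoothing

Translate and rescale so that \(x_*=0\), \(y_*=0\), \(L=1\) and \(y^*=1/2\). Then \(\epsilon\le1/4\), \(m=\log(1/\epsilon)\), and the starting ball has radius at least \(\epsilon\). By convexity, the inequality in (A2) extends to all of \(\mathbb R^n\). In particular \(\{f\le1\}\subset B_\kappa\).

**Lemma A.1** *Suppose \(X\) has a sub-probability density bounded by \(M\) and supported in \(\{\epsilon<f\le1\}\). Let \(Y\) be the next iterate, \(t\) the chord length, \(b\ge1\) and \(0<\eta\le2\kappa\). Then:*

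*(a) \(P(t<\eta)\le M\eta\) times the \((n-1)\)-volume of a central section of \(B_\kappa\);*

*(b) on \(\{t\ge\eta\}\), the density of \(Y\) is at most \(Mb(1+\log(2\kappa/\eta))\);*

*(c) the density of \(Y\) at almost every \(y\) is at most \(Mb\,E[1+\log(2\kappa/t_y)]\), where \(t_y\) is the length of the improving chord at \(y\) on a uniformly random line.*

**Proof** Condition on the direction and consider one line parallel to it. The improving chords on this line are nested intervals, and each point \(x\) is an endpoint of its own chord. Hence \(\{x:0<t(x)\le\eta\}\) has length at most \(\eta\), for every \(\eta\). This proves (a). It also gives

\[
\int_{\eta\le t(x)\le2\kappa}\frac{dx}{t(x)}\le1+\log(2\kappa/\eta).
\]

Along the line, the density of \(Y\) given \(x\) is at most \(b/t(x)\), which proves (b). A step from \(x\) to \(y\) requires \(t(x)\ge t_y\), which proves (c). ∎

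Let \(f_k\) be the convolution of \(f\) with a smooth probability density supported in \(B_{1/k}\), shifted by a constant so that \(f_k(0)=0\). Then \(f_k\) is convex, 1-Lipschitz and \(C^\infty\) with bounded Hessian, and \(f_k\to f\) uniformly. For large \(k\), it satisfies (3) with \(2\kappa\) in place of \(\kappa\), and \(f_k(X_0)<1\).

Run the algorithm on \(f_k\) and on \(f\) with the same \(X_0\), directions and fractions \(s\). Almost surely, for every \(j<T\), the function \(f\) is differentiable at \(X_j\) with \(\nabla f(X_j)\cdot D_j\ne0\). By convexity and induction on \(j\), the improving chords converge, and hence so do the iterates. Also \(f(X_j)\ne\epsilon\) almost surely for \(j\le T\). Thus \(\min\{T,N\}\) converges almost surely, and it suffices to prove (2) for \(f_k\).

Finally, let \(f\) be smooth and satisfy (3). Where \(f>\epsilon\) we have \(|\nabla f|\ge1/\kappa\), and \(t_y\ge2|\nabla f(y)\cdot D|/\sup\|\nabla^2f\|\). The bound in Lemma A.1(c) is therefore uniform in \(y\in\{f>\epsilon\}\). By induction, each \(X_j\) has a bounded density on \(\{j<T\}\).

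## Appendix 2. Proof of Lemma 3.3

Rescale so that \(f(x)=1\), and let \(K=\{f\le1\}\). Then \(B_1\subset K\subset B_\kappa\).

*A gradient estimate.* We claim that for every positive superharmonic \(V\in C^1(\mathbb R^n)\) and every \(\varphi\in H^1(\operatorname{int}K)\),

\[
\int_K\varphi^2|\nabla\log V|^2\le C\int_K\big(\kappa^2|\nabla\varphi|^2+n^2\varphi^2\big). \tag{A1}
\]

For compactly supported \(\tilde\varphi\), test the superharmonicity of \(V\) against \(\tilde\varphi^2/V\) and apply the Cauchy–Schwarz inequality. This gives the classical bound \(\int\tilde\varphi^2|\nabla\log V|^2\le4\int|\nabla\tilde\varphi|^2\). By Fatou's lemma it extends to all \(\tilde\varphi\in H^1(\mathbb R^n)\).

Let \(\|\cdot\|_K\) be the gauge of \(K\), and extend \(\varphi\) outside \(K\) by

\[
\tilde\varphi(w)=\|w\|_K^{-n}\varphi(w^*),\qquad w^*=w/\|w\|_K^2 .
\]

The gauge is 1-Lipschitz and \(|w|\le\kappa\|w\|_K\). Outside \(K\) we therefore have

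\[
|\nabla\tilde\varphi(w)|\le\|w\|_K^{-n}\big(3\kappa|\nabla\varphi(w^*)|+n|\varphi(w^*)|\big).
\]

The Jacobian of \(w\mapsto w^*\) has modulus \(\|w\|_K^{-2n}\), and (A1) follows.

*A weight.* Let \(K_\xi=x+\xi(K-x)\), and define

\[
\psi(w)=\int_0^1\mathrm{dist}(w,K_\xi)\,d\xi .
\]

For \(w=x+\rho\theta\in K\), only values \(\xi<s=s(w)\) contribute. Hence

\[
\psi\le s\rho\le2\kappa s,\qquad|\nabla\psi|\le s. \tag{A2}
\]

Let \(z=x+t\theta\) and \(q=(z-x)\cdot\nu(z)\). The supporting plane at \(z\) shows that \(\mathrm{dist}(w,K_\xi)\ge(s-\xi)q\), so \(\psi(w)\ge s^2q/2\). Convexity gives \(1-f(w)\le\nabla f(z)\cdot(z-w)\le(1-s)q\). Since \(\Delta\le(1+\Delta)(1-e^{-\Delta})\), at \(Y=w\) we obtain

\[
\frac{\Delta}{\psi}\le\frac{2(1+\Delta)(1-s)}{s^2}. \tag{A3}
\]

Let \(\gamma\) be the angle between \(\theta\) and \(-x\). If \(\Delta>0\), then \(\kappa f(Y)\ge|Y|\ge\sin\gamma\). So in all cases \(\Delta\le\log(\kappa/\sin\gamma)\). Because \(P(\sin\gamma\le\xi)\le\xi^{n-1}\), we have \(E(1+\log(\kappa/\sin\gamma))^3\le C\Lambda^3\).

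*The estimate.* Put \(V_\alpha(w)=V(e^\alpha w)\), which is again positive and superharmonic. Let \(\mu(dw)=(2/\omega)\rho^{-n}dw\) on \(K\). Under \(\mu\), the direction is uniform and \(s\) has measure \(ds/s\) on \((0,1)\). By (1), the expectation in the lemma is at most

\[
\kappa\int_K\int_0^{2\Delta}b\,s^b\,|\nabla\log V_\alpha|\,d\alpha\,d\mu\le\kappa\sqrt{I_1I_2},
\]

where, with \(\chi_\alpha=\sqrt b\,\psi^{3/2}/(\psi+b\alpha)\),

\[
I_1=\int_0^\infty\!\!\int_K\chi_\alpha^2|\nabla\log V_\alpha|^2\,d\mu\,d\alpha,\qquad 
I_2=\int_K\int_0^{2\Delta}\frac{b^2s^{2b}}{\chi_\alpha^2}\,d\alpha\,d\mu .
\]

Note that \(\int_0^\infty\chi_\alpha^2\,d\alpha=\psi^2\) and \(|\nabla\log\chi_\alpha|\le3|\nabla\psi|/(2\psi)\). Apply (A1) to \(V_\alpha\) and \(\varphi=\rho^{-n/2}\chi_\alpha\), and integrate over \(\alpha\). By (A2),

\[
I_1\le C\int_K\Big(\kappa^2n^2\frac{\psi^2}{\rho^2}+\kappa^2|\nabla\psi|^2+n^2\psi^2\Big)d\mu\le Cn^2\kappa^2\int_Ks^2\,d\mu\le Cn^2\kappa^2 .
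\]

The finiteness of this bound also shows that \(\varphi\in H^1(\operatorname{int}K)\) for almost every \(\alpha\), as (A1) requires. By (A3) and \(b\ge7\),

\[
I_2\le\frac13\int_Ks^{2b}\Big(1+\frac{2b\Delta}{\psi}\Big)^3d\mu\le C\Lambda^3\int_0^1s^{2b-7}\big(1+4b(1-s)\big)^3ds\le\frac{C\Lambda^3}{b}.
\]

Multiplying the two bounds proves the lemma. ∎

## Appendix 3. Proof of Lemma 3.5

We use the following classical facts about a smooth convex body \(\Omega\subset\mathbb R^n\), \(n\ge3\) [4,10].

- There is a unique continuous function \(u\), the equilibrium potential, that equals 1 on \(\Omega\), is harmonic outside \(\Omega\), and vanishes at infinity. It is smooth up to the boundary from outside, with \(\nabla u=O(|w|^{1-n})\) at infinity.
- With \(\sigma=|\nabla u|\) on \(\partial\Omega\), we have \(u(x)=\int_{\partial\Omega}\Gamma(w-x)\sigma(w)\,dS\).
- Both \(u\) and the capacity \(\int|\nabla u|^2\) increase with \(\Omega\). For \(B_r\) they equal \(\min\{1,(r/|w|)^{n-2}\}\) and \((n-2)\omega r^{n-2}\).

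Write \(u_\tau,\sigma_\tau\) for these objects when \(\Omega=\Omega_\tau\). Since \(f\) has bounded Hessian, comparison with interior tangent balls shows that \(e^\tau\sigma_\tau\) is bounded by a constant depending on \(f\). This justifies the uses of Fubini's theorem below.

For bounded Lipschitz \(\varphi\ge0\), apply the divergence theorem outside \(\Omega\) to the field \(\varphi\,(|\nabla u|^2w-2(w\cdot\nabla u)\nabla u)\). The vector in parentheses has length \(|\nabla u|^2|w|\) and divergence \((n-2)|\nabla u|^2\). We obtain Rellich's inequality

\[
\int_{\partial\Omega}\varphi\,\sigma^2\,(w\cdot\nu)\,dS\le\int_{\Omega^c}|\nabla u|^2\big((n-2)\varphi+|w||\nabla\varphi|\big)\,dw. \tag{A4}
\]

For \(x\) with \(0<\tau(x)<m\), define

\[
I(x)=(n-2)\int_{-\infty}^{\tau(x)}u_\tau(x)\,d\tau,\qquad 
W(x)=\int_{-\infty}^{\tau(x)}\!\int_{\partial\Omega_\tau}\Gamma(w-x)\,\sigma_\tau^2\,(w\cdot\nu)\,dS\,d\tau .
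\]

**Lemma A.2** *Let \(W=5n\kappa\Lambda\), and let \(\tilde t\) be the length of the chord of \(\Omega_{\tau(x)}\) from \(x\) in a uniform inward direction. Then*
\[
W(x)\le W,\qquad I(x)\le\tfrac38+4n\Lambda^2W\,e^{-2\tau(x)}E\,\tilde t^{\,2}.
\]

**Proof** Both statements are invariant under scaling the whole family, so assume \(\tau(x)=0\). Then \(1\le|x|\le\kappa\). Write \(\tau=-\delta\), \(\rho=|w-x|\) and \(\Gamma=\Gamma(w-x)\).

For \(\delta\ge\Lambda\), (4) gives \(u_{-\delta}(x)\le(\kappa e^{-\delta})^{n-2}\). Also \(u_{-\delta}(x)\) decreases in \(\delta\). Hence

\[
I(x)\le\frac14+(n-2)\Lambda\int_0^1u_{-\delta}(x)\,d\delta\le n\Lambda. \tag{A5}
\]

Let \(v=1-u_{-\delta}\), and let \(M(\rho,\delta)\in[0,1]\) be the mean of \(v^2\) over the sphere of radius \(\rho\) about \(x\). The Laplacian of \(v^2\) is \(2|\nabla u_{-\delta}|^2\) in the sense of distributions, so

\[
\partial_\rho M(\rho,\delta)=\frac{2}{\omega\rho^{n-1}}\int_{|w-x|<\rho}|\nabla u_{-\delta}|^2\,dw. \tag{A6}
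\]

Thus \(M\) is non-decreasing in \(\rho\). It is also non-decreasing in \(\delta\), because the bodies shrink. Integrating (A6) over all \(\rho\) gives

\[
\int\Gamma\,|\nabla u_{-\delta}|^2\,dw=\tfrac12\big(1-v(x)^2\big)\le u_{-\delta}(x). \tag{A7}
\]

By (4), the distance from \(x\) to \(\Omega_{-\delta}\) is at least \(d=1-e^{-\delta}\). Use (A4) with \(\varphi\) equal to \(\Gamma\) for \(\rho\ge d\) and constant for \(\rho\le d\). Since \(|w|\le\kappa+\rho\), (A7) yields

\[
\int_{\partial\Omega_{-\delta}}\Gamma\sigma_{-\delta}^2(w\cdot\nu)\,dS\le2(n-2)u_{-\delta}(x)+\kappa(n-2)\int_{\rho>d}\frac{\Gamma}{\rho}|\nabla u_{-\delta}|^2\,dw .
\]

For \(\delta\ge1\) we have \(d\ge1/2\), so the last term is at most \(2\kappa(n-2)u_{-\delta}(x)\). For \(\delta<1\) we have \(d\ge\delta/2\), and (A6) bounds the last term by

\[
\frac{\kappa(n-1)}{2}\int_{\delta/2}^\infty\partial_\rho M(\rho,\delta)\,\frac{d\rho}{\rho}.
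\]

To integrate this over \(\delta\), substitute \(\delta=2\xi\rho\):

\[
\iint_{0<\delta<2\rho}\partial_\rho M(\rho,\delta)\,\frac{d\rho\,d\delta}{\rho}=2\int_0^1\!\!\int_0^\infty(\partial_\rho M)(\rho,2\xi\rho)\,d\rho\,d\xi\le2 .
\]

The inequality holds because \(\rho\mapsto M(\rho,2\xi\rho)\) is non-decreasing, takes values in \([0,1]\), and has derivative at least \((\partial_\rho M)(\rho,2\xi\rho)\) almost everywhere. Altogether, by (A5),

\[
W(x)\le4\kappa I(x)+\kappa n\le W.
\]

For the second statement, note that \(w\cdot\nu\ge1/e\) when \(\delta\le1\). The Cauchy–Schwarz inequality and (5) give

\[
\int_0^1u_{-\delta}(x)\,d\delta=\int_0^1\!\!\int_{\partial\Omega_{-\delta}}\Gamma\sigma_{-\delta}\,dS\,d\delta\le\sqrt W\Big(e^2\int_{\Omega_0}\Gamma\,dw\Big)^{1/2}.
\]

In polar coordinates about \(x\), we have \(\int_{\Omega_0}\Gamma\,dw=E\,\tilde t^{\,2}/(4(n-2))\). Insert this in (A5) and use \(z\le\frac18+2z^2\). ∎

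We now prove Lemma 3.5. Fix \(x\) with \(0<\tau(x)<m\). By (4), for \(\tau+\delta<\tau(x)\),

\[
u_\tau(x)\le u_{\tau+\delta}(x)\le u_\tau(e^{-2\delta}x).
\]

Hence \(\tau\mapsto u_\tau(x)\) is locally Lipschitz on \((-\infty,\tau(x))\), with derivative at most \(-2x\cdot\nabla u_\tau(x)\). On this interval it rises from 0 to 1. Since \(\Gamma\) is homogeneous of degree \(2-n\),

\[
-x\cdot\nabla u_\tau(x)=(n-2)u_\tau(x)+\int_{\partial\Omega_\tau}w\cdot\nabla\Gamma(w-x)\,\sigma_\tau\,dS .
\]

Integrating over \(\tau<\tau(x)\), and then against \(G(dx)\), gives

\[
\frac{\mathcal N}{2}\le\int I\,dG+\int_{-\infty}^m\!\int_{\partial\Omega_\tau}w\cdot\nabla U_\tau\;\sigma_\tau\,dS\,d\tau. \tag{A8}
\]

Lemma A.2 bounds the first term on the right by \(\frac38\mathcal N+4n\Lambda^2W\mathcal B\).

For the second term, (A4) with \(\varphi=1\) and the capacity of \(B_{\kappa e^\tau}\) show that

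\[
\Gamma_0\int_{-\infty}^m\!\int_{\partial\Omega_\tau}\sigma_\tau^2(w\cdot\nu)\,dS\,d\tau\le\Gamma_0\int_{-\infty}^m(n-2)^2\omega(\kappa e^\tau)^{n-2}d\tau=1 .
\]

Together with Lemma A.2, this gives

\[
\int_{-\infty}^m\!\int_{\partial\Omega_\tau}U_\tau\,\sigma_\tau^2\,(w\cdot\nu)\,dS\,d\tau\le1+W\mathcal N .
\]

By (5) and the Cauchy–Schwarz inequality, the second term in (A8) is therefore at most

\[
\kappa\sqrt{\mathcal D\,(1+W\mathcal N)}\le\frac{1+W\mathcal N}{16W}+4\kappa^2W\mathcal D .
\]

Consequently

\[
\mathcal N\le\frac1W+64\kappa^2W\mathcal D+64n\Lambda^2W\mathcal B .
\]

Substituting \(W=5n\kappa\Lambda\) proves Lemma 3.5. ∎
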